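\documentclass[11pt]{article}

\usepackage[a4paper,top=3cm,bottom=3.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{defn}[prop]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[prop]{Remark}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\uu}{\mathcal{U}}
\newcommand{\vphi}{\varphi}
\newcommand{\x}{\underline{x}}
\newcommand{\xx}{\bar x}

\title{\textbf{Optimal retail energy pricing with a fixed intervention cost: a short proof by periodic extension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We consider Basei's model of an energy retailer whose margin is a driftless Brownian motion and who pays a fixed cost for every change of price. When the cost is below an explicit threshold, Basei proved that it is optimal to reset the margin whenever it leaves a certain interval, and that the length of this interval is asymptotic to a constant times the fourth root of the cost. We give a short and self-contained proof of both facts. The payoff is bounded from above by a periodic payoff, for which intervening is never profitable and whose value function is of class $C^2$. The classical It\^o formula then replaces the quasi-variational inequality and the verification theorem for non-smooth functions. The fourth-root law follows, with an explicit error bound, from two inequalities for the hyperbolic tangent.
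\end{abstract}

\section{Introduction}
\label{sec:intro}

An energy retailer buys at a price which moves all the time and sells at a price which is costly to revise. In the model of Basei \cite{Basei}, the margin $X$ between the two prices is a driftless Brownian motion with volatility $\sigma$, which the retailer can shift at stopping times $\tau_k$, paying $c>0$ each time. The problem is to find
\begin{equation}
\label{intro1}
V(x)=\sup_{u}\ee\bigg[\int_0^\infty e^{-\rho t}R(X_t)\,dt-c\sum_{k\ge1}e^{-\rho\tau_k}\bigg],
\end{equation}
where the payoff $R$ is unimodal and, around its maximum point $x_v$, is a parabola with second derivative $-2\alpha$. The main result of \cite{Basei} states that, for $c$ below an explicit threshold $\bar c$, the retailer should move the margin to $x_v$ whenever it is outside an interval $]x_v-a,x_v+a[$, and that
\begin{equation}
\label{intro2}
a\sim\sqrt[4]{6\sigma^2/\alpha}\;\sqrt[4]{c}\qquad\text{as } c\to0^+.
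\end{equation}

The proof in \cite{Basei} builds a five-parameter candidate for $V$, solves the smooth-fit system through two nested implicit functions, and checks a quasi-variational inequality region by region. Since the candidate is not twice differentiable at $x_v\pm a$, the conclusion rests on a verification theorem whose proof needs an approximation argument, see \O ksendal and Sulem \cite[Thm.~6.2]{OS}.

Our argument starts from a different way of continuing the candidate outside the interval. Continuing it by a constant breaks its second derivative. Continuing it \emph{periodically} does not, and the resulting function $\psi$ solves one linear equation on the whole line. Indeed, $\psi$ is the value of doing nothing when the payoff is the periodic repetition of the top of the parabola. This payoff is larger than $R$. Moreover, $a$ is chosen so that $\max\psi-\min\psi=c$, hence no intervention can gain more than it costs. Thus $\psi$ bounds the value of every control. Starting in the interval, the control above attains the bound: it never visits the states where the two payoffs differ, and it jumps only from a minimum to a maximum of $\psi$. One stopping time takes care of the other initial states.

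\vspace{0.5cm}

The fourth-root law has a long history in the theory of menu costs, that is, for purely quadratic payoffs. It goes back to Barro \cite{Barro} and to Dixit \cite{Dixit}, who obtained the constant in \eqref{intro2} by expanding the smooth-pasting conditions; see also Stokey \cite{Stokey} and Alvarez and Lippi \cite{AL}. For portfolio problems, see Altarovici et al.~\cite{AMS}. The closed formulas \eqref{xi} and \eqref{phi} below are known. They are equivalent to those in \cite{Basei}, and De Bruyne and Mori \cite{DM} derive them in hyperbolic form, for a quadratic payoff and a prescribed reset point, by formal dynamic programming and by optimizing over symmetric intervals. General alternatives to the guess-and-verify method have been developed by Egami \cite{Egami} through optimal stopping, by Christensen \cite{Christensen} through superharmonic functions, and by Federico et al.~\cite{FRT} through viscosity solutions.

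Two classical ideas enter our proof. One is to bound all controls by applying It\^o's formula to a single function, as in Harrison et al.~\cite{HST}. The other is the even periodic extension of the solution to a Neumann problem, that is, the method of images. We are not aware of an earlier use of the second idea to prove the optimality of an impulse control.

\vspace{0.5cm}

The contribution of this paper is therefore the proof. It covers all the initial states, controls and costs $c<\bar c$ of the main result of \cite{Basei}, as well as $c=\bar c$. Its only probabilistic tools are It\^o's formula for $C^2$ functions, optional stopping and basic properties of Brownian motion. The proof of the main result consists of Lemmas \ref{lem:psi} and \ref{lem:ito} and Propositions \ref{prop:main} and \ref{prop:asymp}. The two remaining propositions recover the complementary statements of \cite{Basei} on the smooth-fit system and on the sensitivity of $V$.

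The paper is organized in the following way. Section \ref{sec:form} states the problem, and Section \ref{sec:per} introduces the periodic payoff. In Section \ref{sec:opt} we find the value function and an optimal control. Section \ref{sec:est} deals with the dependence on $c$, and Section \ref{sec:concl} contains some final comments.

\section{Formulation of the problem}
\label{sec:form}

Fix $\sigma,\rho,\Delta,c>0$ and $b\ge0$, and let $W$ be a real Brownian motion with its augmented natural filtration $\{\mathcal F_t\}_{t\ge0}$. At margin $x$, the market share $\Phi(x)$ is $1-x/\Delta$ truncated to $[0,1]$, and the payoff is
\begin{equation*}
R(x)=x\Phi(x)-b\Phi(x)^2=
\begin{cases}
x-b, & x<0,\\
f(x), & 0\le x\le\Delta,\\
0, & x>\Delta,
\end{cases}
\end{equation*}
where
\begin{equation*}
f(x)=y_v-\alpha(x-x_v)^2,\qquad
\alpha=\frac{\Delta+b}{\Delta^2},\quad
x_v=\frac{\Delta(\Delta+2b)}{2(\Delta+b)},\quad
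y_v=\frac{\Delta^2}{4(\Delta+b)}.
\end{equation*}
Notice that $\Delta/2\le x_v<\Delta$, and that $R$ is continuous, nondecreasing to the left of $x_v$ and nonincreasing to its right.

\begin{defn}[\textbf{Controls and value function}]
A control $u=\{(\tau_k,\delta_k)\}_{k\ge1}$ consists of stopping times $0\le\tau_1\le\tau_2\le\dots\le+\infty$ and of real $\mathcal F_{\tau_k}$-measurable random variables $\delta_k$. We call it admissible, and write $u\in\uu$, if $\tau_k\to+\infty$ a.s.\ and $\ee[\sum_k e^{-\rho\tau_k}]<\infty$. For $x\in\rr$ and $u\in\uu$, let
\begin{equation*}
X_t=x-\sigma W_t+\sum_{\tau_k\le t}\delta_k,\qquad
J(x;u)=\ee\bigg[\int_0^\infty e^{-\rho t}R(X_t)\,dt-c\sum_{k\ge1}e^{-\rho\tau_k}\bigg].
\end{equation*}
The value function is $V(x)=\sup_{u\in\uu}J(x;u)$, and the continuation region is $\{V>\sup V-c\}$.
\end{defn}

As $R$ is bounded from above, $J$ is well defined in $[-\infty,+\infty[$. Terms with $\tau_k=+\infty$ are omitted from all sums.

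\section{A periodic payoff}
\label{sec:per}

We begin with the interval. Let $\theta=\sqrt{2\rho}/\sigma$ and, for $y>0$,
\begin{equation}
\label{xi}
\xi(y)=\frac{\alpha}{\rho}\Big(y^2-\frac{2y}{\theta}\tanh\frac{\theta y}{2}\Big)
=\frac{\alpha y}{\rho}\int_0^y\tanh^2\frac{\theta s}{2}\,ds.
\end{equation}
The second expression shows that $\xi$ maps $]0,\infty[$ onto itself, with $\xi'>0$. We can then set
\begin{equation*}
a=\xi^{-1}(c),\qquad \x=x_v-a,\qquad \xx=x_v+a,\qquad I=[\x,\xx],\qquad \bar c=\xi(\Delta-x_v).
\end{equation*}
The threshold $\bar c$ is the one in \cite[Lemma 4.3]{Basei}. If $c\le\bar c$, then $a\le\Delta-x_v\le x_v$, so that $I\subseteq[0,\Delta]$. Since $R$ is unimodal and $f(\x)=f(\xx)$, it follows that
\begin{equation}
\label{R}
R=f\ \text{ in } I,\qquad\qquad R\le f(\xx)\ \text{ outside } I.
\end{equation}
Finally, let
\begin{equation}
\label{phi}
\vphi(x)=\frac{f(x)}{\rho}-\frac{2\alpha}{\rho\theta^2}+B\cosh\theta(x-x_v),\qquad
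B=\frac{2\alpha a}{\rho\theta\sinh\theta a},\qquad m=\vphi(\xx).
\end{equation}

\begin{defn}
We denote by $G$ and $\psi$ the functions on $\rr$ of period $2a$ which coincide in $I$ with $f$ and $\vphi$, respectively.
\end{defn}

\begin{lemma}
\label{lem:psi}
Assume $c\le\bar c$. Then:
\begin{itemize}
\item[(i)] $\psi\in C^2(\rr)$ and $\frac{\sigma^2}{2}\psi''-\rho\psi+G=0$ in $\rr$;
\item[(ii)] $\min\psi=\psi(\x)=\psi(\xx)=m$, $\ \max\psi=\psi(x_v)=m+c$, and $\psi>m$ in $]\x,\xx[$;
\item[(iii)] $R=G$ in $I$, whereas $R\le G$ and $R\le\rho m$ outside $I$.
\end{itemize}
\end{lemma}

\begin{proof}
As $\sigma^2/2=\rho/\theta^2$, we have $\frac{\sigma^2}{2}\vphi''-\rho\vphi+f=0$. Moreover, $\vphi$ is symmetric about $x_v$ and
\begin{equation}
\label{dphi}
\vphi'(x_v+y)=\frac{2\alpha}{\rho}\Big(a\,\frac{\sinh\theta y}{\sinh\theta a}-y\Big).
\end{equation}
The values of $\vphi$ and of $\vphi''$ at the two ends of $I$ agree by symmetry, and $\vphi'$ vanishes at both ends by \eqref{dphi}. This proves (i).

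The right-hand side of \eqref{dphi} is strictly convex on $[0,a]$ and vanishes at $0$ and $a$, so it is negative in between. Hence $\vphi$ decreases strictly on $[x_v,\xx]$, by the amount
\begin{equation}
\label{osc}
\vphi(x_v)-\vphi(\xx)=\frac{\alpha a^2}{\rho}-B(\cosh\theta a-1)=\xi(a)=c.
\end{equation}
This proves (ii). Finally, $f(\xx)=\min G$. Also, $\psi''(\xx)\ge0$ at the minimum point $\xx$, so that $f(\xx)\le\rho m$ by (i). Now (iii) follows from \eqref{R}.
\end{proof}

\begin{lemma}
\label{lem:ito}
Assume $c\le\bar c$. For every $x\in\rr$, $u\in\uu$ and every a.s.\ finite stopping time $T$,
\begin{equation}
\label{tail}
\ee\bigg[\int_T^\infty e^{-\rho t}R(X_t)\,dt-c\sum_{\tau_k>T}e^{-\rho\tau_k}\bigg]\le\ee\big[e^{-\rho T}\psi(X_T)\big].
\end{equation}
Equality holds if $X$ stays in $I$ and each impulse after $T$ moves it from $\x$ or $\xx$ to $x_v$.
\end{lemma}

\begin{proof}
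Let $Z_k=x-\sigma W_{\tau_k}+\sum_{j<k}\delta_j$ be the state to which the $k$-th impulse is applied, and let $D_k=\psi(Z_k+\delta_k)-\psi(Z_k)$. By Lemma \ref{lem:psi}(ii), $|D_k|\le c$. Since $\psi'$ is bounded, the martingale $M_t=\sigma\int_0^te^{-\rho s}\psi'(X_s)\,dW_s$ is bounded in $L^2$. We apply It\^o's formula to $e^{-\rho t}\psi(X_t)$ between consecutive interventions, use Lemma \ref{lem:psi}(i), and let $t\to\infty$. As $\psi$ and $G$ are bounded and $u$ is admissible, we get
\begin{equation*}
e^{-\rho T}\psi(X_T)=\int_T^\infty e^{-\rho t}G(X_t)\,dt-\sum_{\tau_k>T}e^{-\rho\tau_k}D_k+M_\infty-M_T,
\end{equation*}
where all terms are integrable. By optional stopping, $M_\infty-M_T$ has mean zero. Hence \eqref{tail} follows from $G\ge R$ and $D_k\le c$. In the case described in the statement, $G(X_t)=R(X_t)$ and $D_k=c$.
\end{proof}

\section{Optimal price strategy}
\label{sec:opt}

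In Section \ref{ssec:main} we solve the control problem. In Section \ref{ssec:fit}, which is not used elsewhere, we check that our solution is the one singled out by the smooth-fit conditions.

\subsection{The value function and an optimal control}
\label{ssec:main}

Let $u^*$ be the control which moves the margin to $x_v$ whenever it is outside $]\x,\xx[$. Namely,
\begin{equation*}
\tau_1^*=\inf\{t\ge0: x-\sigma W_t\notin\,]\x,\xx[\,\},\qquad
\tau_{k+1}^*=\inf\{t>\tau_k^*:\sigma|W_t-W_{\tau_k^*}|=a\},
\end{equation*}
and $\delta_k^*$ is such that $X_{\tau_k^*}=x_v$. The following statement contains \cite[Prop.~4.8]{Basei}.

\begin{prop}[\textbf{Optimal control}]
\label{prop:main}
Assume $c\le\bar c$. For every $x\in\rr$, the control $u^*$ is admissible and
\begin{equation}
\label{V}
V(x)=J(x;u^*)=
\begin{cases}
\vphi(x), & x\in\,]\x,\xx[,\\
\vphi(x_v)-c, & x\notin\,]\x,\xx[.
\end{cases}
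\end{equation}
In particular, the continuation region is $]\x,\xx[$.
\end{prop}

\begin{proof}
Let $p$ be the point of $I$ closest to $x$. By Lemma \ref{lem:psi}(ii), the right-hand side of \eqref{V} is $v=\psi(p)$, and $v\ge m$.

\emph{Upper bound.} Given $u\in\uu$, let $T$ be the first time at which the retailer intervenes or the margin is in $I$, that is,
\begin{equation*}
T=\tau_1\wedge\inf\{t\ge0:x-\sigma W_t\in I\}<\infty\quad\text{a.s.},
\end{equation*}
and let $N$ be the number of impulses at time $T$. For $t<T$ we have $X_t\notin I$, so that $R(X_t)\le\rho m\le\rho v$. At time $T$ we have
\begin{equation*}
\psi(X_T)-cN\le v.
\end{equation*}
Indeed, if $N=0$ then $X_T=p$, and if $N\ge1$ the left-hand side is at most $\max\psi-c=m$. We split $J$ at time $T$ and apply Lemma \ref{lem:ito}:
\begin{equation*}
J(x;u)\le\ee\bigg[\int_0^Te^{-\rho t}\rho v\,dt+e^{-\rho T}\big(\psi(X_T)-cN\big)\bigg]
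\le\ee\big[(1-e^{-\rho T})v+e^{-\rho T}v\big]=v.
\end{equation*}

\emph{Attainment.} The gaps $\tau^*_{k+1}-\tau^*_k$ are independent copies of a strictly positive exit time $\zeta$. Hence $\ee[e^{-\rho\tau_k^*}]\le q^{k-1}$, with $q=\ee[e^{-\rho\zeta}]<1$. Therefore $\ee[\sum_ke^{-\rho\tau_k^*}]<\infty$, which also forces $\tau_k^*\to+\infty$, and $u^*$ is admissible. For $u^*$, equality holds in \eqref{tail} with $T=0$. If $x\in\,]\x,\xx[$, there is no impulse at time $0$ and $J(x;u^*)=\psi(x)=v$. Otherwise, there is exactly one and $J(x;u^*)=\psi(x_v)-c=v$.

The last claim follows from \eqref{V} and Lemma \ref{lem:psi}(ii).
\end{proof}

\subsection{The smooth-fit system}
\label{ssec:fit}

In \cite{Basei}, the function $\vphi$ and the three points $\x,x_v,\xx$ are defined by the system below. Its unique solvability for $c<\bar c$ is \cite[Prop.~4.4]{Basei}.

\begin{prop}
\label{prop:fit}
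For every $c>0$, there is exactly one choice of a solution $\eta$ to $\frac{\sigma^2}{2}\eta''-\rho\eta+f=0$ and of points $\ell<x^*<r$ such that
\begin{equation*}
\eta'(\ell)=\eta'(x^*)=\eta'(r)=0,\qquad\eta''(x^*)<0,\qquad\eta(\ell)=\eta(r)=\eta(x^*)-c,
\end{equation*}
namely $(\eta,\ell,x^*,r)=(\vphi,\x,x_v,\xx)$. Moreover, $0<\x<\xx<\Delta$ if and only if $c<\bar c$.
\end{prop}

\begin{proof}
The computations \eqref{dphi} and \eqref{osc} hold for any half-width $a>0$. They show that $(\vphi,\x,x_v,\xx)$ is a solution, where $\vphi''(x_v)<0$ because $\theta a<\sinh\theta a$.

Conversely, given a solution, write $\ell=\mu-h$, $r=\mu+h$ and
\begin{equation*}
\eta(x)=\frac{f(x)}{\rho}-\frac{2\alpha}{\rho\theta^2}+P\cosh\theta(x-\mu)+Q\sinh\theta(x-\mu).
\end{equation*}
The odd part of $z\mapsto\eta(\mu+z)$ is $Q\sinh\theta z-\kappa z$, with $\kappa=2\alpha(\mu-x_v)/\rho$, and it has a double zero at $z=h$. Since $\sinh\theta h<\theta h\cosh\theta h$, this forces $Q=\kappa=0$. Thus $\mu=x_v$, and the condition $\eta'(r)=0$ shows that $\eta$ is the function \eqref{phi} with $h$ in place of $a$. Now \eqref{dphi} gives $x^*=x_v$ and \eqref{osc} gives $\xi(h)=c$, that is, $h=a$. The last claim holds because $\xi$ is strictly increasing and $\Delta-x_v\le x_v$.
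\end{proof}

\section{Estimates with respect to the intervention cost}
\label{sec:est}

We now regard $a$, $\x$, $\xx$, $B$ and $V=V^c$ as functions of $c$.

\paragraph{The fourth-root law.} The next result contains \cite[Prop.~5.1]{Basei}.

\begin{prop}[\textbf{Size of the continuation region}]
\label{prop:asymp}
Let $C=\sqrt[4]{6\sigma^2/\alpha}$. For $0<c\le\bar c$, the half-width of the continuation region satisfies
\begin{equation}
\label{bounds}
C^2\sqrt c\;\le\;a(c)^2\;\le\;C^2\sqrt c+\frac{3\rho}{\alpha}\,c.
\end{equation}
In particular, $\xx(c)-x_v=x_v-\x(c)\sim C\sqrt[4]{c}$ as $c\to0^+$.
\end{prop}

\begin{proof}
For $z\ge0$ we have $\tanh z\le z\le\sinh z$, so that $z^2/(1+z^2)\le\tanh^2z\le z^2$. We insert these bounds in the integral in \eqref{xi}. Since $\frac{\alpha a}{\rho}\int_0^a(\theta s/2)^2\,ds=(a/C)^4$, we obtain
\begin{equation*}
\frac{(a/C)^4}{1+\theta^2a^2/4}\le c\le(a/C)^4.
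\end{equation*}
The inequality on the right is the lower bound in \eqref{bounds}. As $C^4\theta^2/4=3\rho/\alpha$, the one on the left reads $a^4\le C^4c+3\rho ca^2/\alpha$. Dividing by $a^2$ and using the lower bound, we get the upper bound.
\end{proof}

\paragraph{Monotonicity and robustness.} The properties in \cite[Props.~5.4--5.6]{Basei} can be read from one formula. Recall that $a'(c)=1/\xi'(a)>0$, and that $|X_t-x_v|\le a(c)$ under $u^*$.

\begin{prop}
\label{prop:sens}
For $x\in\rr$ and $0<c<\bar c$,
\begin{equation}
\label{dV}
\frac{d}{dc}V^c(x)=-\frac{\cosh\big(\theta\min\{|x-x_v|,a\}\big)}{\cosh\theta a-1}<0.
\end{equation}
As $c\to0^+$, we have $V^c(x)\uparrow y_v/\rho$ and $\frac{d}{dc}V^c(x)\sim-\sigma\sqrt{\alpha}/(\rho\sqrt{6c})$.
\end{prop}

\begin{proof}
The function $\vphi$ depends on $c$ only through $B$, and $\vphi'(\xx)=0$. Differentiating the identity $\vphi(x_v)-\vphi(\xx)=c$ therefore gives $B'(c)(1-\cosh\theta a)=1$. Differentiating $V^c(x)=\vphi(x_v+\min\{|x-x_v|,a\})$ in the same way gives \eqref{dV}; if $|x-x_v|=a$, the two one-sided derivatives agree. As $c\to0^+$, we have $B\to2\alpha/(\rho\theta^2)$, so that $\vphi(x_v)\to y_v/\rho$, and $|V^c(x)-\vphi(x_v)|\le c$. Finally, the right-hand side of \eqref{dV} is asymptotic to $-2/(\theta a)^2\sim-2/(\theta^2C^2\sqrt c)$, which is the stated expression.
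\end{proof}

\begin{remark}
The factor $\sqrt\alpha$ is missing from the statement of \cite[Prop.~5.6]{Basei}. The last line of the proof given there agrees with our constant.
\end{remark}

\begin{remark}
In Propositions \ref{prop:main}, \ref{prop:asymp} and \ref{prop:sens}, the form of $R$ and the restriction on $c$ enter only through \eqref{R}. Hence these results hold for all $c>0$ if $R(x)=y_v-\alpha(x-x_v)^2$ on the whole line, for any $\alpha>0$ and $x_v,y_v\in\rr$. This covers the class of problems in \cite[Remark 5.3]{Basei}, where the quadratic term has to be read as a loss.
\end{remark}

\section{Conclusions}
\label{sec:concl}

For $c\le\bar c$, we have solved the retailer's problem by comparing it with a periodic problem in which doing nothing is optimal. The comparison function is of class $C^2$, and the only equation left to solve is $\xi(a)=c$, which requires its oscillation to equal the intervention cost. The integral form of $\xi$ gives at once the existence and uniqueness of the interval and the fourth-root law.

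Symmetry is what makes the second derivatives match at the ends of the interval. For this reason, the argument does not apply as it stands to the variant with a drift and state-dependent costs in \cite[Section 6]{Basei}, and we make no claim about that variant, nor about the retailer's problem with $c>\bar c$.

\end{document}
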